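# Near-Optimal and Consistent Correlation Clustering Beyond Node Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering one partitions a graph so as to minimize the number of edges between clusters plus the number of non-edges inside clusters. When nodes arrive online, a constant approximation can be maintained while each node changes cluster $O(\log n)$ times. We determine how far this guarantee extends to ratio $1+\epsilon$ in three further models: sliding windows of nodes, edge insertions, and edge deletions. For small $\epsilon$ and $n\ge 2^{1/\epsilon}$, and with no limit on computation, the optimal recourse per node in each model is $2^{\Theta(1/\epsilon)}\log n$. The lower bound holds even for randomized algorithms that know the input in advance. The upper bound is a deterministic reduction that loses a factor $1+\epsilon$ over any static algorithm. More generally, if each neighborhood turns over at most $\lambda\ge2$ times per degree scale and $n\ge\lambda^{1/\epsilon}$, the optimal recourse is $\lambda^{\Theta(1/\epsilon)}\log n$.

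## 1. Introduction

Correlation clustering (Bansal et al., 2004) is a basic way to group objects from pairwise judgments. Every pair is marked as similar or dissimilar, and the goal is a partition that contradicts as few marks as possible. The problem is APX-hard (Charikar et al., 2005). The Pivot algorithm gives a 3-approximation (Ailon et al., 2008), and a recent preprint obtains a ratio slightly below $4/3$ (Azizeddin & Kipouridis, 2027).

When the data evolves, the clustering should stay good while each object is reassigned rarely. With no reassignments the competitive ratio is $\Omega(n)$ (Mathieu et al., 2010). Cohen-Addad, Lattanzi, Maggiori and Parotsidis (2022) showed that under node arrivals $\Theta(\log n)$ changes per node are necessary and sufficient for a constant ratio, and they asked for better ratios. Balkanski et al. (2025) simplified their algorithm and added fairness constraints, again with a constant ratio. For the related problem of consensus clustering, Azgor et al. (2026) maintain ratio $1.21+\epsilon$ under arrivals with recourse $O(\epsilon^{-3}\log n)$. They also show that arbitrary deletions force recourse linear in the number of updates.

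Work on other kinds of updates has concentrated on running time. This includes node updates (Cohen-Addad et al., 2024; Braverman et al., 2026) and the static-to-dynamic reduction of Cao et al. (2026) for edge updates. To our knowledge, no logarithmic bound on the recourse of every node was known in these settings.

The analysis of Cohen-Addad et al. (2022) rests on a simple fact: a neighborhood that only grows can change substantially only $O(\log n)$ times. The same is true when the oldest nodes expire, or when edges are only inserted or only deleted. We ask whether this fact alone is enough for logarithmic recourse at ratios close to 1, and at what price.

**Our contributions.** We show that it is enough, and that the price is exponential in $1/\epsilon$. We measure an instance by its *turnover* $\lambda$, defined in Section 2. All the models just mentioned have $\lambda\le4$.

**Theorem 1.** *Let $0<\epsilon\le1/2000$, $\lambda\ge2$ and $n\ge\lambda^{1/\epsilon}$. There is an $n$-node instance of turnover at most $\lambda$ on which every $(1+\epsilon)$-competitive algorithm has recourse $\lambda^{\Omega(1/\epsilon)}\log n$. For $n\ge2^{1/\epsilon}$, recourse $2^{\Omega(1/\epsilon)}\log n$ is necessary in each of the following models: a sliding window of $n$ nodes, edge insertions only, and edge deletions only. These bounds hold for algorithms that know the instance in advance, and for randomized algorithms with cost and recourse taken in expectation.*

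In particular, ratio $1+1/\log n$ already requires recourse $n^{\Omega(1)}$. Our second result matches Theorem 1 up to the constant in the exponent.

**Theorem 2.** *Given $0<\epsilon\le1$, $\lambda\ge2$ and a static $\alpha$-approximation algorithm, there is an online algorithm that is $(1+\epsilon)\alpha$-competitive with recourse $\lambda^{O(1/\epsilon)}\log n$ on all instances of turnover at most $\lambda$. Apart from its calls to the static algorithm, it is deterministic and, for fixed $\epsilon$ and $\lambda$, runs in polynomial time.*

An exact static algorithm, which takes exponential time, gives ratio $1+\epsilon$. For a randomized static algorithm the ratio holds in expectation on every fixed instance, and the recourse bound always holds. Theorem 2 also covers pure node arrivals. Theorem 1 does not, and for that model we do not claim that our dependence on $\epsilon$ is optimal.

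The algorithm borrows several tools:

- the origin clusters of Cohen-Addad et al. (2022);
- the separation of near-cliques from costly nodes (Cohen-Addad et al., 2021; 2023; Assadi & Wang, 2022);
- lazy rebuilding (Gupta & Peng, 2013; Cao et al., 2026);
- shifting (Baker, 1994) and exponential weights (Aspnes et al., 1997).

The new step is to smooth the weights over the evolving graph, so that nodes that have moved often can be cut off cheaply and rebuilt separately.

## 2. Problem Definition

We represent similar pairs by the edges of a graph $G$ on $n\ge2$ nodes. Let $N[v]$ be the neighborhood of $v$, including $v$, and let $d(v)=|N[v]|$. An *assignment* $f$ gives each node a cluster id. Put $\sigma(u,v)=1$ for edges and $\sigma(u,v)=-1$ for non-edges. Then
$$\mathrm{cost}(f)=|E|-\mathrm{gain}(f),\qquad \mathrm{gain}(f)=\sum_{\{u,v\}:\,f(u)=f(v)}\sigma(u,v).$$
The minimum cost is $\mathrm{OPT}(G)$, and the *excess* of $f$ is $\mathrm{cost}(f)-\mathrm{OPT}(G)$. Logarithms are in base 2.

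An instance starts from the empty graph, and each *update* inserts or deletes one edge. An algorithm is $c$-competitive if its assignment always costs at most $c\cdot\mathrm{OPT}$. The recourse of a node is the number of times its id changes. The recourse of the algorithm is the maximum over nodes.

We treat absent nodes as isolated, and the arrival or departure of a node as a batch of updates. Our upper bound holds after every update. Our lower bound uses the approximation guarantee only between batches.

**Definition 1.** An instance has *turnover* at most $\lambda$ if, for every node $v$ and every $s\ge1$, at most $\lambda s$ updates incident to $v$ are made while $d(v)\le s$. The degree is measured just before the update.

Node arrivals and edge insertions have turnover at most 1. Edge deletions have turnover at most 2, counting the insertions that build the initial graph.

In a *sliding window*, each arrival expels the oldest node once the window is full. An update at $v$ is an insertion or a deletion, and its other endpoint is older or younger than $v$. Within each of these four types, the number of older (respectively younger) neighbors of $v$ is strictly monotone. So the turnover is at most 4. For an unbounded stream with a window of $n$ nodes, we restart every $n$ arrivals. Each run involves at most $2n$ nodes and each node meets $O(1)$ runs, so Theorem 2 gives recourse $2^{O(1/\epsilon)}\log n$.

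## 3. Algorithm

This section describes the algorithm and outlines its analysis. Complete proofs are in the appendix. We assume $\epsilon\le1/10$ and prove ratio $(1+O(\epsilon))\alpha$, which suffices after rescaling $\epsilon$. The parameters are
$$\delta=10^{-4},\qquad \Lambda=200\lambda,\qquad B=\lceil 202(3\log\Lambda+1)/\epsilon\rceil,$$
and $\eta=\lambda^{-\Theta(1/\epsilon)}$, which is fixed in Appendix F.

**Phases.** The life of each node is divided into phases. The *size* $s(v)$ of the current phase is the value of $d(v)$ at its start. A new phase starts when $d(v)$ reaches $s(v)/2$ or $2s(v)$. We write $\mathrm{vol}(S)=\sum_{v\in S}s(v)$.

**Origin sets and cores.** A node $v$ is *$\gamma$-close* to a set $K$ if $|N[v]\triangle K|\le\gamma|K|$. The set $K$ is *$\gamma$-tight* if all but at most $\gamma|K|$ of its nodes are $\gamma$-close to it.

We keep a family of active *origin sets*. An origin set $K$ never changes, has its own id, and has a changing *core* $A(K)$. Nodes in no core are *free*, and $F$ is the set of free nodes. Initially each $\{v\}$ is an origin set with core $\{v\}$. After each update we apply three rules.

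- **Rule 1:** Retire every origin set that is not $10\delta$-tight, and discard its core.
- **Rule 2:** A node leaves $A(K)$ if it is not $40\delta$-close to $K$. It joins $A(K)$ if it is $20\delta$-close to $K$.
- **Rule 3:** While $N[v]$ is $\delta$-tight for some free $v$, activate a new origin set $K=N[v]$ with a fresh id. Its core consists of all nodes $20\delta$-close to $K$.

Cores are disjoint (Lemma B.1), and the nodes of $A(K)$ always carry the id of $K$.

**Lists and conflicts.** Each node $v$ keeps a list $L(v)$ of active origin sets. A set $K$ enters when $|N[v]\cap K|\ge0.4|K|$ and $|K|\ge\epsilon s(v)$. It leaves when it is retired, when $|N[v]\cap K|<0.3|K|$, or when $|K|<\epsilon s(v)$. The *conflict graph* $H$ joins two free nodes if they are adjacent in $G$ or their lists intersect.

**Levels.** Each node has a weight $w(v)$, initially 1, and an integer level $\ell(v)$, initially 0. Put $z(v)=2^{\ell(v)}$ and $z(S)=\sum_{v\in S}z(v)$. We maintain
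$$s(v)z(v)^2\ge w(v)\quad\text{(L1)},\qquad z(N[v])\le\Lambda\, d(v)z(v)\quad\text{(L2)}.$$
When a new phase of $v$ starts, we halve $w(v)$ and set $\ell(v)$ to the least integer satisfying (L1). Within a phase the level only rises.

**Groups.** For $k\in\mathbb Z$, the *zone* $Z_k$ consists of the free nodes with level in $[2kB,(2k+2)B)$. It has an integer threshold $\theta_k\in[(2k+1)B,(2k+2)B)$, initially $(2k+1)B$. Let $x_k(\theta)$ count the edges $uv$ of $H$ with $v\in Z_k$ and $\ell(v)<\theta\le\ell(u)$. The *group* $W_k$ consists of the free nodes with level in $[\theta_k,\theta_{k+1})$. It has a counter $c_k$, initially 0.

**Rebuilding a group $W$.** Let $G_W$ be the graph on $W$ and all core nodes in which the cores are disjoint cliques with no edges between them, and pairs meeting $W$ are as in $G$. Run the static algorithm on $G_W$. Then improve its output until it is *settled*: neither moving one node nor making a core a cluster of its own lowers the cost.

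By Lemma B.2, each core now lies in one cluster, and different cores lie in different clusters. A node $v\in W$ in the cluster of $A(K)$ receives the id of $K$ if $K\in L(v)$, and a fresh id of its own otherwise. Every other cluster receives a fresh id.

**The algorithm.** A *step* is the processing of one update. In a step, a node is:

- *altered* if its phase, list, core membership or level changes;
- *transferred* if it is altered or changes group;
- *touched*, provided it is not altered, once if the update is incident to it and once for each node that enters or leaves the core of a set on its list.

**Algorithm 1** (one step)

1. Update the phases, then the origin sets and cores, then the lists.
2. While some node violates (L1) or (L2), raise its level by one.
3. For each $k$ with $x_k(\theta_k)>2\epsilon\,\mathrm{vol}(Z_k)$, reset $\theta_k$ to a minimizer of $x_k$ in its range.
4. Give each transferred node the id of its core, or a fresh id of its own if it is free.
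5. Add to $c_k$ the old size of each transferred node that was in $W_k$, the new size of each transferred node now in $W_k$, and the number of touches of the other nodes of $W_k$.
6. For each $k$ with $c_k>\epsilon\,\mathrm{vol}(W_k)$, rebuild $W_k$ and set $c_k=0$.
7. Call a node *handled* if it was transferred or its group was rebuilt. Multiply the weight of each handled node by $1+\eta$.

### 3.1. Bounding the competitive ratio

An optimal solution keeps each core intact, and $\mathrm{vol}(F)=O(\mathrm{OPT})$. We may therefore lose $O(\epsilon)\mathrm{vol}(F)$. By (L2), levels rise slowly along the edges of $H$ on average, so only $3\epsilon\,\mathrm{vol}(F)$ conflicts join different groups. The groups can thus be solved independently, and each counter bounds the damage since the last rebuild.

### 3.2. Bounding the recourse

A node changes id only when it is handled. Nodes in one group have levels within $3B$ of each other, so a rebuild can be charged to the events that triggered it, losing a factor $2^{O(B)}$. Bounded turnover limits the number of events per phase. It also ensures that enforcing (L2) inflates the total weight by only a constant factor. For small $\eta$, halving the weights at the start of each phase then pays for all increases. Every weight stays below $4n$, and this bounds how often a node is handled.

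## 4. Lower Bound

In this section we prove Theorem 1. As in Cohen-Addad et al. (2022), we force pairs of nodes alternately together and apart, using gadgets of growing size. Their instance gains a constant number of alternations per scale. We gain exponentially many, without changing the neighborhoods of the nodes that must move.

We use the familiar fact that a change at one end of an alternating path affects a maximum matching at the other end. A depth-first search of a tree supplies exponentially many such paths, and only one of them is active at a time.

**The skeleton.** Fix $b\ge2$, and let $h$ be the largest even integer with $\epsilon(8h+7)\le1/10$. Then $1/(100\epsilon)\le h\le1/(80\epsilon)$. Take a complete $b$-ary tree of depth $h$, and hang one *leaf* below each of its $b^h$ deepest vertices.

Replace every tree vertex $x$ by a *piece*. The root becomes a single vertex $x^+$, which we call $\rho$. A leaf becomes a single vertex $x^-$. Any other vertex becomes an edge $x^-x^+$. For each child $y$ of $x$, add the *link* $x^+y^-$.

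Run a depth-first search of the tree, with one of two schedules.

- **(a)** A piece arrives when the search enters it and departs when the search leaves it. The root never departs.
- **(b)** Here $b=2$. Pieces of even depth arrive when the search enters them and never depart. Pieces of odd depth, which include the leaves, are present from the start and depart when the search leaves them.

Each leaf defines a *closed checkpoint*, when the search is at the leaf, and an *open checkpoint*, just after the search returns to its parent. Let $T$ be the forest induced by the present pieces.

In both schedules all pieces on the search path are present, and the upper end of every present link lies on that path. Hence $T$ has at most $2h+1$ links. At a closed checkpoint the component of $\rho$ contains exactly one leaf. It has a perfect matching, formed by the links on the search path and the piece edges off it. At an open checkpoint the component contains no leaf, so some maximum matching misses $\rho$.

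**Lemma 4.1.** *The maximum gain in $T$ is its matching number $\nu$. At a closed checkpoint, every clustering of gain $\nu$ puts $\rho$ in a cluster of two vertices.*

*Proof.* In a forest, a cluster of $k$ vertices has gain at most $2(k-1)-\binom k2\le1$. Gain 1 occurs only for an edge or a two-edge path. Choosing one edge from each cluster of gain 1 gives a matching, so the gain is at most $\nu$. A maximum matching attains this value.

If the gain is $\nu$, the chosen matching is maximum. At a closed checkpoint it therefore covers the component of $\rho$. A two-edge path would leave a vertex uncovered, so all clusters there are edges. □

**The instance.** Let $J=\lfloor(\log n)/16\rfloor$, and let $U$ be an independent set of $256^J$ *witnesses*, present throughout. There are $J$ rounds. In round $j$, put $m=256^j$ and split $U$ into blocks of $m$ nodes.

Each block gets its own copy of the skeleton. Every skeleton vertex becomes a clique of $2m$ nodes, called a *bag*, and every skeleton edge becomes a complete bipartite graph. The block is completely joined to the bag of $\rho$. All copies of a round run their searches in lockstep. In schedule (b), the odd-depth pieces of all rounds are present from the start of the instance.

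The skeleton has at most $5b^h$ vertices, so the instance has $n_0\le 11J|U|b^h$ nodes. We always take $b\le\lambda$ (with $\lambda=2$ for the three special models), so $b^h\le n^{1/80}$. Since $|U|\le\sqrt n$, we get $2n_0\le n$.

Call two witnesses of a block *wrong* if they are together at a closed checkpoint or apart at an open one.

**Lemma 4.2.** *Let $Q$ be the graph formed by a block and its copy at a checkpoint. If a fraction $p$ of the witness pairs is wrong in a clustering of $Q$, then its excess is at least $p\binom m2$.*

*Proof.* Independently choose a uniform node from each bag and a uniform ordered pair of distinct witnesses $u,u'$. The clustering induces a clustering of $T$ together with $u$ and $u'$. Let $g_T$ be its gain on $T$.

Let $g_u$ be the sum of $\sigma(u,x)$ over the vertices $x$ of $T$ in the cluster of $u$, and define $g_{u'}$ likewise. Then $g_u=1$ if $\rho$ is the only such vertex, and $g_u\le0$ otherwise. If $I$ is the number of edges inside bags, the gain in $Q$ is at most $I+\mathbb E[Y]$, where
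$$Y=4m^2g_T+m^2(g_u+g_{u'})-\tbinom m2\,\mathbb 1\{u,u'\text{ together}\}.$$

At a closed checkpoint put $Y^*=4m^2\nu$. A maximum matching with singleton witnesses has gain $I+Y^*$. If $g_T=\nu$, then $g_u,g_{u'}\le0$ by Lemma 4.1. If $g_T<\nu$, the first two terms of $Y$ sum to at most $Y^*-2m^2$. In both cases $Y\le Y^*-\binom m2\mathbb 1\{\text{wrong}\}$.

At an open checkpoint put $Y^*=4m^2\nu+2m^2-\binom m2$. Gain $I+Y^*$ is attained by taking a maximum matching that misses $\rho$ and clustering the block with the bag of $\rho$. If $u,u'$ are together, then $Y\le Y^*$. If they are apart, then $g_u+g_{u'}\le1$, so $Y\le4m^2\nu+m^2\le Y^*-\binom m2$.

Taking expectations proves the lemma. □

**Lemma 4.3.** *Under either schedule, every $(1+\epsilon)$-competitive algorithm changes the id of some witness at least $Jb^h/4$ times, in expectation if it is randomized.*

*Proof.* Consider a checkpoint of round $j$. The number of edges from witnesses to root bags of earlier rounds is
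$$R=2|U|\sum_{1\le i<j}256^i\le|U|m/100.$$
Without these edges, the graph is a disjoint union of $|U|/m$ graphs $Q$ and some cliques. Cutting all links and all witness edges leaves only cliques, so
$$\mathrm{OPT}\le\frac{|U|}m\big((2h+1)4m^2+2m^2\big)+R\le(8h+7)|U|m.\tag{1}$$

The excess of the algorithm is thus at most $|U|m/10$. Removing the $R$ edges changes it by at most $2R$. So the excesses in the graphs $Q$ sum to at most $0.12|U|m$. Since $\binom m2\ge0.49m^2$, Lemma 4.2 shows that a random pair in a random block is wrong with probability at most $1/4$.

Now take the two checkpoints of one leaf. With probability at least $1/2$, the random pair is apart at the first and together at the second, and then one of its nodes changes id. So a random witness changes id between them with probability at least $1/4$. Sum over the $b^h$ leaves and the $J$ rounds. All these inequalities are linear, so they also hold in expectation over the algorithm's randomness. □

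*Proof of Theorem 1.* We have $Jb^h/4=b^{\Omega(1/\epsilon)}\log n$. The instance is fixed, and the argument never uses that the algorithm is online. It remains to realize the instance in each model, padding with isolated nodes as needed.

*Sliding windows.* Use schedule (b), and list its single-node arrivals and departures as $o_1,o_2,\dots$. The $i$-th node of the first window is the node removed by $o_i$, or an isolated dummy if $o_i$ is an arrival. The witnesses and further dummies complete that window. The $i$-th later node is the node added by $o_i$, or a dummy if $o_i$ is a departure. The $i$-th shift of the window then performs $o_i$.

*Edge insertions.* Use schedule (a) with $b=2$, and first build an additional clique $\Gamma_0$ on $n_0$ nodes. Instead of departing, a node is joined to $\Gamma_0$ and to all previously departed nodes. Let $\Gamma$ be the resulting clique.

Making $\Gamma$ a cluster of its own never raises the cost. Indeed, each new disagreement is a formerly uncut edge $xy$ with $x\in\Gamma\setminus\Gamma_0$ and $y\notin\Gamma$. For every $a\in\Gamma_0$, one of the pairs $xa,ya$ was a disagreement and is now repaired. Each repaired pair arises from fewer than $n_0$ edges $xy$.

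It follows that the excess of a clustering restricted to $G-\Gamma$ is at most its excess in $G$. The graph $G-\Gamma$ is that of schedule (a). The final bound in (1) also holds for $G$: each current copy has at most $2h+1$ links not inside $\Gamma$, and the links at earlier roots add $4R$ edges. So the proof of Lemma 4.3 applies.

*Edge deletions.* Reverse the previous instance.

*General turnover.* For $\lambda<6$ use edge insertions. Otherwise use schedule (a) with $b=\lfloor\lambda/2\rfloor-1\ge\lambda^{1/3}$. Witnesses see only insertions. A bag node sees only insertions while its piece arrives and only deletions while it departs. In between it sees at most $2b\cdot2m$ updates, all at degree at least $2m$. The turnover is therefore at most $2b+2\le\lambda$. □

## Conclusions and Future Work

Logarithmic recourse per node survives under bounded turnover for every fixed ratio above 1. In sliding windows and under monotone edge updates, its coefficient must be exponential in $1/\epsilon$. We did not optimize the constant in the exponent or the running time. It would be interesting to achieve the same recourse with polylogarithmic update time.

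## A. Preliminaries

Fix an instance of turnover at most $\lambda$. The letter $P$ denotes quantities of the form $(\lambda/\epsilon)^{O(1)}$ that do not depend on $\eta$. Let $N^*(v,s)$ be the set of nodes that lie in $N[v]$ at some time when $d(v)\le s$.

**Lemma A.1.** *For $s\ge1$ we have $|N^*(v,s)|\le5\lambda s$. Phase sizes are powers of two, and a node has at most $5\lambda$ phases of each size.*

*Proof.* We may assume that $s$ is an integer. At most $2\lambda s$ neighbors are inserted while $d(v)\le2s$. Any other node of $N^*(v,s)\setminus\{v\}$ is a neighbor at the end of a descent of $d(v)$ from above $2s$ to $s$. Each descent uses $s$ updates at degree at most $2s$, so there are at most $2\lambda$ descents. Each contributes at most $s$ nodes. The total is at most $4\lambda s+1$.

Degrees start at 1 and change by one, so sizes are powers of two. Completing a phase of size $s$ takes at least $s/2$ updates at degree below $2s$. Hence at most $4\lambda$ such phases are completed. □

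## B. Properties of the cores

The two lemmas of this section are variants of standard facts about near-cliques (Cohen-Addad et al., 2021; 2023).

**Lemma B.1.** *After Rules 1–3, the following hold.*

1. *The cores are disjoint.*
2. *For $A=A(K)$ we have $|K\setminus A|\le10\delta|K|$ and $|A\setminus K|\le11\delta|K|$. Moreover $|N[a]\triangle A|\le|A|/100$ for all $a\in A$.*
3. *$\mathrm{vol}(F)=O(\mathrm{OPT})$.*

*Proof.* (1) Suppose $K=N[v]$ is activated while $K'$ is active, and let $\mu=\max\{|K|,|K'|\}$. If $|K\triangle K'|\le\mu/10$, then $|K\cap K'|\ge0.9\mu$. Some node is then both $\delta$-close to $K$ and $10\delta$-close to $K'$, which gives $|K\triangle K'|\le11\delta\mu\le20\delta|K'|$. But then $v\in A(K')$, although $v$ was free. So any two active sets satisfy $|K\triangle K'|>\mu/10$. A node in both cores would give $|K\triangle K'|\le80\delta\mu$.

(2) The $10\delta$-close nodes of $K$ lie in $A$, which gives the first bound. Each of them has at most $10\delta|K|$ neighbors outside $K$, and each node of $A\setminus K$ is adjacent to at least $(1-50\delta)|K|$ of them. This gives the second bound. Finally, $|N[a]\triangle A|\le61\delta|K|\le|A|/100$.

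(3) Let $C(v)$ be the cluster of $v$ in an optimal solution, and put $D(v)=|N[v]\triangle C(v)|$. Then $\sum_vD(v)=2\,\mathrm{OPT}$.

Let $v$ be free and write $d=d(v)$. Since $N[v]$ is not $\delta$-tight, more than $\delta d$ nodes $u\in N[v]$ have $|N[u]\triangle N[v]|>\delta d$. If $D(v)<\delta d/2$, then more than $\delta d/2$ of them lie in $C(v)$, each of those has $D(u)>\delta d/2$, and $|C(v)|\le2d$. So in every case
$$d(v)\le\frac{2D(v)}\delta+\frac8{\delta^2|C(v)|}\sum_{u\in C(v)}D(u).$$
Sum over $v\in F$ and use $s(v)<2d(v)$. □

**Lemma B.2.** *In a settled clustering of $G$ or of $G_W$, each core lies in one cluster, and different cores lie in different clusters. If a free node $v$ lies in the cluster $C$ of $A(K)$, then $K\in L(v)$ or $|C|\le2\epsilon s(v)$.*

*Proof.* Let $A=A(K)$ and $a=|A|$. In both graphs, $|N[u]\triangle A|\le a/100$ for $u\in A$. Suppose that making $A$ its own cluster changes the status of $D$ pairs. Afterwards at most $a^2/100$ disagreements meet $A$, so the cost drops by at least $D-2a^2/100$. Hence $D\le a^2/50$. By averaging over the nodes of $A$, some cluster $C$ satisfies $|C\triangle A|\le2D/a\le0.04a$.

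A node of $A\setminus C$ would have at least $0.95a$ disagreements, and at most $0.05a$ after moving to $C$. So $A\subseteq C$. As $A$ is a strict majority of $C$, no two cores share a cluster.

A node $v\in C\setminus A$ gains nothing by becoming a singleton, so it has at least $a/2$ neighbors in $C$. At least $0.46a$ of them lie in $A$, and by Lemma B.1 at least $0.4|K|$ lie in $K$. Thus $K\in L(v)$ unless $|K|<\epsilon s(v)$. In that case $|C|\le2|K|\le2\epsilon s(v)$. □

## C. Dynamic analysis of the cores

A *founder* of $K$ is a node of $K$ that is $\delta$-close to $K$ when $K$ is activated. All but at most $\delta|K|$ nodes of $K$ are founders.

**Lemma C.1.** *For $y\ge1$, a node $x$ is a founder of $O(\lambda^2)$ origin sets with size in $[y,2y]$.*

*Proof.* Let $S=N^*(x,3y)$, so $|S|=O(\lambda y)$. Each set $K$ in question has $|K\setminus S|\le\delta|K|$.

Suppose $K$ is retired. At that moment more than $8\delta|K|$ of its founders lie in $S$ and are not $10\delta$-close to $K$. Each such founder $u$ needed more than $9\delta|K|$ updates to stop being $10\delta$-close for the first time. Just before each of these updates, $u\in A(K)$ and $d(u)\le3y$.

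This assigns to $K$ at least $72\delta^2y^2$ pairs of a node and an incident update. Since cores are disjoint, no pair is assigned to two sets. There are at most $3\lambda y|S|=O(\lambda^2y^2)$ such pairs, so $O(\lambda^2)$ sets are retired.

The sets that are never retired end with disjoint cores, each containing at least $y/2$ nodes of $S$. There are $O(\lambda)$ of them. □

**Lemma C.2.** *During a phase of size $s$, the list and core membership of $v$ change at most $P$ times, and $v$ is touched at most $Ps$ times.*

*Proof.* A set $K$ that appears in $L(v)$ during the phase satisfies $\epsilon s\le|K|\le7s$. At least $(0.3-\delta)|K|\ge\epsilon s/4$ of its founders lie in $N^*(v,2s)$. By Lemmas A.1 and C.1, there are $O(\lambda^3\epsilon^{-1}\log(1/\epsilon))$ such sets. If $v\in A(K)$, then $s<2d(v)\le3|K|$ and so $K\in L(v)$. It therefore suffices to bound the changes caused by one such $K$. Its retirement happens at most once, so we ignore it.

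The phase has at most $2\lambda s$ updates at $v$. Between $K$ entering and leaving $L(v)$ there are at least $\epsilon s/10$ of them. So $K$ enters and leaves $O(\lambda/\epsilon)$ times.

Between joining and leaving $A(K)$, any node sees more than $20\delta|K|$ updates at degree at most $2|K|$. So it joins and leaves $O(\lambda)$ times.

Finally, a node of $A(K)$ has in its neighborhood at least $|K|/2$ nodes $x\in K$ that are $10\delta$-close to $K$. It belongs to $N^*(x,2|K|)$ for each of them. Thus at most $20\lambda|K|$ nodes ever lie in $A(K)$, and there are $O(\lambda^2s)$ joins and leaves in total. □

## D. Properties of the levels

Index the phases of all nodes that have started so far by $i$. Let $s_i$ be the size of phase $i$, and let $z_i,w_i$ be the latest values of $z,w$ in that phase. Both are nondecreasing within a phase. Put $M=\sum_is_iz_i^2$.

**Lemma D.1.** *At all times, including during line 2, $M\le8\sum_iw_i$. In particular, line 2 terminates.*

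*Proof.* If the level in phase $i$ was last set at the start of the phase or because of (L1), then $s_iz_i^2\le4w_i$.

Otherwise it was last raised because of (L2). Let $v$ be the node of phase $i$, and let $S_i$ be $N[v]$ at that moment, so $s_i/2<|S_i|<2s_i$. Let $y_v(u)$ be the largest $z_j$ over the phases $j$ of $u$ during which $u\in N[v]$ at some time, or 0 if there is none. The violation of (L2) gives $\Lambda s_iz_i/4\le\sum_{u\in S_i}y_v(u)$. With $e_i=\mathbb 1_{S_i}/\sqrt{s_i}$, this reads
$$s_iz_i^2\le16\Lambda^{-2}\langle e_i,y_v\rangle^2.$$

For two such phases of $v$ with $s_i\le s_j$, we have $\langle e_i,e_j\rangle\le2\sqrt{s_i/s_j}$. By Lemma A.1, each row of the Gram matrix of these vectors sums to at most $10\lambda\sum_{k\in\mathbb Z}2^{-|k|/2}\le60\lambda$. This bounds its largest eigenvalue. Summing over these phases of $v$ therefore gives
$$\sum_i\langle e_i,y_v\rangle^2\le60\lambda\|y_v\|^2.$$

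A phase $j$ of $u$ contributes to $y_v$ only if $v\in N^*(u,2s_j)$. Hence $\sum_v\|y_v\|^2\le10\lambda M$. Altogether,
$$M\le4\sum_iw_i+9600\lambda^2\Lambda^{-2}M\le4\sum_iw_i+M/2.\qquad\square$$

**Lemma D.2.** *After line 2, every free node $v$ has at most $202s(v)$ neighbors in $H$, and*
$$\sum_{u:\,uv\in H}\max\{0,\ell(u)-\ell(v)\}\le\epsilon B\,s(v).$$

*Proof.* Let $K\in L(v)$ and $A=A(K)$. Suppose $S'\subseteq A$, and every node $u$ of a set $S$ satisfies $|N[u]\cap S'|\ge|A|/5$. Nodes of $A$ have $d\le2|A|$, so (L2) gives
$$z(S)\le\frac5{|A|}\sum_{a\in S'}z(N[a])\le10\Lambda z(S').\tag{2}$$

Let $S_K$ be the set of nodes with $K$ on their list. By Lemma B.1, each $u\in S_K$ has $|N[u]\cap A|\ge|A|/4$. Apply (2) first with $(S,S')=(S_K,A)$ and then with $(S,S')=(A,A\cap N[v])$. The second use is valid because each node of $A$ misses at most $|A|/100$ nodes of $A$. We obtain $z(S_K)\le100\Lambda^2z(A\cap N[v])$.

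Since cores are disjoint, summing over $L(v)$ and adding the neighbors in $G$ gives
$$\sum_{u:\,uv\in H}z(u)\le101\Lambda^2z(N[v])\le202\Lambda^3s(v)z(v).$$
The same calculation with $z\equiv1$ and $\Lambda=1$ gives the degree bound. To finish, sum the inequality
$$\max\{0,\ell(u)-\ell(v)\}\le3\log\Lambda+\frac{z(u)}{\Lambda^3z(v)}$$
over the neighbors $u$ of $v$ in $H$. □

**Corollary D.3.** *A reset yields $x_k(\theta_k)\le\epsilon\,\mathrm{vol}(Z_k)$. After line 3, the number $X$ of edges of $H$ between different groups is at most $3\epsilon\,\mathrm{vol}(F)$.*

*Proof.* By Lemma D.2, the $B$ possible values of $x_k$ sum to at most $\epsilon B\,\mathrm{vol}(Z_k)$. This proves the first claim.

Let $uv$ join different groups, with $\ell(v)<\ell(u)$ and $v\in Z_k$. Either $uv$ is counted by $x_k(\theta_k)$, or $\ell(u)\ge\theta_{k+1}>\ell(v)+B$. There are at most $2\epsilon\,\mathrm{vol}(F)$ edges of the first kind. By Lemma D.2 there are at most $\epsilon\,\mathrm{vol}(F)$ of the second. □

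## E. Bound the competitive ratio

An assignment is *valid* on a group $W$ if each $v\in W$ has either the id of a set in $L(v)$ or an id used only in $W$. Core nodes are understood to carry their usual ids. The algorithm's assignment is valid on every group at the end of each step.

Let $e(W)$ count the edges meeting $W$. Let $\mathrm{gain}_W(f)$ be the gain from pairs with one node in $W$ and the other in $W$ or a core. Put
$$\phi_W(f)=e(W)-\mathrm{gain}_W(f),$$
and let $\phi_W^*$ be its minimum over valid assignments.

**Lemma E.1.** *At the end of each step, the algorithm's assignment $f$ satisfies, for every $W=W_k$,*
$$\phi_W(f)\le\alpha\phi_W^*+2\epsilon\,\mathrm{vol}(W)+9\alpha c_k.$$

*Proof.* For valid assignments, $\phi_W$ equals the cost in $G_W$ plus the number of edges from $W$ to other groups. In a rebuild, isolating a node $v$ with $K\notin L(v)$ costs at most $2\epsilon s(v)$, by Lemma B.2. So the claim holds after a rebuild.

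Now suppose line 5 adds $\Delta$ to $c_k$. Let $W^0$ be the nodes of $W$ that are not transferred. Their lists are unchanged, so the same assignments are valid on $W^0$ before and after the step. The gain of each such assignment changes by at most 2 per touch. Removing a transferred node $v$ from $W$ lowers the gain by at most $d(v)\le2s(v)$, and adding it as a singleton leaves the gain unchanged.

Hence $\mathrm{gain}_W(f)$ falls by at most $2\Delta$, and the best valid gain rises by at most $2\Delta$. Also, $e(W)$ changes by at most $2\Delta$ and $\mathrm{vol}(W)$ by at most $\Delta$. So $\phi_W(f)-\alpha\phi_W^*-2\epsilon\,\mathrm{vol}(W)$ rises by at most $(4+4\alpha+2\epsilon)\Delta\le9\alpha\Delta$. □

**Theorem E.2.** *At the end of each step, $\mathrm{cost}(f)\le(1+O(\epsilon))\alpha\,\mathrm{OPT}$.*

*Proof.* Let $D$ count the disagreements among core nodes when each core is a cluster. Suppose $f'$ is valid on all groups. Two free nodes in different groups that are adjacent or share an id form an edge of $H$. Therefore
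$$\Big|\mathrm{cost}(f')-D-\sum_W\phi_W(f')\Big|\le2X.\tag{3}$$

An optimal clustering of $G$ is settled, so Lemma B.2 applies to it. Isolate each free node $v$ that lies with a core $A(K)$ for which $K\notin L(v)$. Then split the clusters that contain no core according to the groups. The result is valid on all groups and costs at most $\mathrm{OPT}+2\epsilon\,\mathrm{vol}(F)+X$. By (3),
$$D+\sum_W\phi_W^*\le\mathrm{OPT}+2\epsilon\,\mathrm{vol}(F)+3X.$$

Apply (3) to $f$, and use Lemma E.1 with $c_k\le\epsilon\,\mathrm{vol}(W_k)$. Together with Corollary D.3, this gives $\mathrm{cost}(f)\le\alpha(\mathrm{OPT}+O(\epsilon)\mathrm{vol}(F))$. Lemma B.1(3) completes the proof. □

The graphs $G_W$ and the times of the rebuilds do not depend on the answers of the static algorithm. So if that algorithm has expected ratio $\alpha$, the same proof bounds the expected cost.

## F. Bound the worst case recourse

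The *price* of handling $v$ is the current value of $s(v)z(v)^2$.

**Lemma F.1.** *The total price of all handlings is at most $\Psi M$, where $\Psi=4^{4B}P=\lambda^{O(1/\epsilon)}$ does not depend on $\eta$.*

*Proof.* We create *records*, each with a volume and a level. An altered node creates two records: one with its size and level before the step, and one with those after it. A touch of $v$ creates a record of volume 1 and level $\ell(v)$. A record of volume $y$ and level $\ell$ has *value* $y4^\ell$.

The records of phase $i$ have total value at most $Ps_iz_i^2$. For touches and for changes of phase, list or core membership, this follows from Lemma C.2. The steps in which only the level changes contribute a geometric series. Let $E_k$ be the total volume of the records of level at least $2kB$. Summing another geometric series gives
$$\sum_k4^{2kB}E_k\le PM.\tag{4}$$

*Altered nodes.* Their prices are values of records, so they total at most $PM$.

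*Resets.* An unaltered node is transferred only if it lies in $Z_k$ when $\theta_k$ is reset. Consider one reset. Let $E$ be the part of $E_k$ created since the previous reset of $\theta_k$, or since the start.

An edge of $H$ starts to be counted by $x_k(\theta_k)$ only if an endpoint is altered or the pair is the one updated. Both endpoints then have level at least $2kB$. By Lemma D.2, $x_k(\theta_k)$ has risen by at most $202E$. Also $\mathrm{vol}(Z_k)$ has fallen by at most $E$. By Corollary D.3, just before the reset,
$$2\epsilon\,\mathrm{vol}(Z_k)<x_k(\theta_k)\le\epsilon(\mathrm{vol}(Z_k)+E)+202E.$$
So the volumes of $Z_k$ at all resets of $\theta_k$ sum to at most $203E_k/\epsilon$.

*Rebuilds.* Each contribution to $c_k$ comes from a record of level at least $2kB$, or from a reset of $\theta_k$ or $\theta_{k+1}$. Since $E_{k+1}\le E_k$, the contributions total at most $407E_k/\epsilon$. So the volumes of $W_k$ at all its rebuilds sum to at most $407E_k/\epsilon^2$.

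All nodes of $Z_k$ and $W_k$ have level below $(2k+4)B$. Resets and rebuilds therefore have total price at most $610\epsilon^{-2}\sum_k4^{(2k+4)B}E_k$. Now apply (4). □

We set $\eta=1/(32\Psi)$.

**Theorem F.2.** *Every node changes id at most $\lambda^{O(1/\epsilon)}\log n$ times.*

*Proof.* Let $S=\sum_iw_i$. The first phase of each node starts with weight 1, and each later phase starts with half the final weight of the previous one. So the starting weights sum to at most $n+S/2$.

By (L1), a handling raises a weight by at most $\eta$ times its price. By Lemmas F.1 and D.1, all increases together are at most $8\eta\Psi S=S/4$. Thus $S\le n+3S/4$, that is, $S\le4n$.

Suppose $v$ has been handled $q$ times and has completed $p$ phases. Then
$$(1+\eta)^q2^{-p}=w(v)\le4n.$$
By Lemma A.1, $p\le5\lambda(1+\log n)$. Hence $q=O(\Psi\lambda\log n)$. The id of $v$ changes only in steps in which $v$ is handled. □

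Finally, the bounds on the weights and Lemma D.1 show that all levels have absolute value $O(\lambda\log n)$. Settling a clustering takes at most $n^2$ improvements. For fixed $\epsilon$ and $\lambda$, each step therefore takes polynomial time apart from the static algorithm. Together with Theorems E.2 and F.2, this proves Theorem 2.
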